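\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\He}{\mathrm{He}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Dimension Dependence of the Correlation Gap\\ under $t$-wise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $t$-wise independent correlation gap compares two maxima of the expected value of a set function with given marginal probabilities: one over all distributions, and one over $t$-wise independent distributions. For monotone submodular functions on $n$ elements, Ramachandra~\cite{R26} recently showed that the worst case gap tends to $e/(e-1)$ for every $t\ge2$. This limit does not distinguish between levels of independence, and the distance to it was only known to be $o(1)$ and $\Omega(1/n)$.

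We determine the order of this distance for every fixed $t\ge2$, and its exact leading constant for every $t\ge3$. With $s=\lceil t/2\rceil$, the worst case gap for $t\ge3$ is
\[
\frac{e}{e-1}-\frac{e}{(e-1)^2}\cdot\frac{C_s+o(1)}{n^{s/(s+1)}},
\qquad
C_s=\frac{s+1}{2s}\left(\frac{s!}{(2s-1)!}\right)^{1/(s+1)}.
\]
For pairwise independence it is $e/(e-1)-\Theta(n^{-1/2})$, and we locate the constant within a factor of $1.38$. The upper bound holds for all monotone submodular functions and all marginals. Its proof describes nearly extremal instances through de Finetti's theorem, and then builds an exactly $t$-wise independent distribution from Gauss--Hermite quadrature. The lower bounds come from explicit dual solutions for a coverage function.
\end{abstract}

\section{Introduction}

Consider a ground set $N=\{1,\ldots,n\}$ and a function $f:2^N\to\R_+$. Write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(i)=f_S(\{i\})$. The function is monotone and submodular if $f_S(T)$ is nonnegative and nonincreasing in $S$. Given marginal probabilities $\mb{x}\in[0,1]^n$ and an integer $t\ge1$, the $t$-wise independent extension of $f$ is the value of the linear program
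\begin{equation}\label{eq:lp}
\begin{array}{rll}
f^{(t)}(\mb{x})=\displaystyle\max_{\mb{p}\ge\mb{0}}&\displaystyle\sum_{S\subseteq N}p_Sf(S)\\[3ex]
\mathrm{s.t.}&\displaystyle\sum_{S\supseteq I}p_S=\prod_{i\in I}x_i,&\forall I\subseteq N,\ |I|\le t.
\end{array}
\end{equation}
The constraint for $I=\emptyset$ makes $\mb{p}$ a probability distribution. The cases $t=1$, $t=2$ and $t=n$ give the concave closure $f^+$, the pairwise independent extension $f^{++}$ and the multilinear extension $F$. Our subject is the worst case $t$-wise independent correlation gap in dimension $n$,
\[
\kappa_t(n)=\sup_{f,\mb{x}}\frac{f^+(\mb{x})}{f^{(t)}(\mb{x})},
\]
where $f$ ranges over nonnegative monotone submodular functions on $n$ elements and $f^+(\mb{x})>0$. This quantity is nondecreasing in $t$. It is also nondecreasing in $n$, because adding elements that $f$ ignores changes none of the extensions.

The classical inequality $F\ge(1-1/e)f^+$ of \cite{CCPV07,ADSY12} gives $\kappa_t(n)\le e/(e-1)$. Ramachandra and Natarajan asked how much can be gained when only pairwise independence is imposed. They proved a bound of $4/3$ for $f(S)=\min(|S|,1)$ in \cite{RN23}. In \cite{RN25} they proved it for all monotone submodular functions when $n\le3$ or the marginals are suitably restricted, and conjectured that it always holds.

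\section{Recent Developments and Our Contributions}

The conjecture was refuted in \cite{RN26}, where a coverage function shows that $\kappa_2(5)\ge640/479$. That paper asks for the tightest bound in dimensions $n\ge5$. Ramachandra~\cite{R26} then proved that $\kappa_2(4)=4/3$, and that $\kappa_t(n)\to e/(e-1)$ for every $t\ge2$. The proof of the limit passes to an asymptotic dual program and gives no rate.

To discuss the dependence on $n$, define the normalized deficit
\[
D_t(n)=\frac{(e-1)^2}{e}\left(\frac{e}{e-1}-\kappa_t(n)\right).
\]
The limit theorem of \cite{R26} says that $D_t(n)=o(1)$. In the other direction, the best general bound we know of is the one inherited from mutual independence, $\kappa_t(n)\le1/(1-(1-1/n)^n)$, recorded in \cite[Section~3]{RN26}. It gives $D_t(n)\ge(1-o(1))/(2n)$. For $s\ge1$ put
\begin{equation}\label{eq:Cs}
\gamma_s=\frac{s!}{(2s)!},\qquad
C_s=\min_{b>0}\left(\frac b2+\frac{\gamma_s}{b^s}\right)
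=\frac{s+1}{2s}\left(\frac{s!}{(2s-1)!}\right)^{1/(s+1)}.
\end{equation}
The minimum is attained at $b_s=(2s\gamma_s)^{1/(s+1)}$, and $C_1=1$. For fixed $t\ge2$ and $s=\lceil t/2\rceil$ we prove the following.
\begin{enumerate}
\item The universal bound improves to $D_t(n)\ge(C_s-o(1))\,n^{-s/(s+1)}$ (Theorem~\ref{thm:universal}).
\item This bound is attained, including its constant, for every $t\ge3$. For $t=2$ it is attained within a factor of $1.38$ (Theorem~\ref{thm:main}).
\end{enumerate}
Table~\ref{tab:results} lists the first cases. We do not determine the exact constant for $t=2$.

\begin{table}[htbp]
\centering
\caption{Distance of the worst case $t$-wise independent correlation gap from $e/(e-1)$}
\label{tab:results}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Independence & $D_t(n)$ for large $n$ & Reference\\
\hline
$t\ge2$ & $\Omega(1/n)$ and $o(1)$ & see \cite{RN26}; \cite{R26}\\
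\hline
$t=2$ & between $(1-o(1))\,n^{-1/2}$ and $1.38\,n^{-1/2}$ & This paper\\
\hline
$t=3,4$ & $(0.520\ldots+o(1))\,n^{-2/3}$ & This paper\\
\hline
$t=5,6$ & $(0.315\ldots+o(1))\,n^{-3/4}$ & This paper\\
\hline
$t=2s-1,\,2s$ with $s\ge2$ & $(C_s+o(1))\,n^{-s/(s+1)}$ & This paper\\
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. The extremal instance is the block coverage function of \cite{R26}; set systems of this type also appear in Feige's hardness proof for maximum coverage \cite{Feige98}. Lemmas~\ref{lem:compare}(i) and~\ref{lem:rigid}(i) are forms of the Poisson clock argument of \cite{CCPV07}. The use of moment problems and quadrature for exchangeable events with limited independence goes back to \cite{BP89,BGP12,PYY}. In particular, a nearly fixed cardinality together with a small mass on a large set is the shape of the Boros--Pr\'ekopa distribution used in \cite{RN23,R26}. The main work here is to obtain a gain for an arbitrary submodular function with unequal marginals, and to match it from the dual side.

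Section~\ref{sec:universal} proves the universal bound, Section~\ref{sec:tight} proves its tightness, and Section~\ref{sec:conclusion} lists the remaining questions. Two technical proofs are given in the appendix.

\section{A universal bound under $t$-wise independence}\label{sec:universal}

Since $f^{(2s-1)}\ge f^{(2s)}$, it is enough to treat even $t$.

\begin{theorem}[Universal bound]\label{thm:universal}
Let $s\ge1$ and $0<C<C_s$. There is an $n_0=n_0(s,C)$ such that, for all $n\ge n_0$, all monotone submodular $f:2^N\to\R_+$ and all $\mb{x}\in[0,1]^n$,
\[
f^{(2s)}(\mb{x})\ge\left(1-\frac1e+\frac{C}{e\,n^{s/(s+1)}}\right)f^+(\mb{x}).
\]
\end{theorem}

The proof has four parts.
\begin{enumerate}[label=(\roman*)]
\item We group the elements into finitely many classes according to their marginals. Lemma~\ref{lem:compare} compares sampling within a class to taking independent copies of the part of an optimal random set that lies in that class.
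\item If mutual independence achieves only $1-1/e+o(1)$, then Lemma~\ref{lem:rigid} determines the limiting form of the value of these copies.
\item Lemma~\ref{lem:moments} changes the joint law of the sample sizes while preserving all moments of degree at most $2s$. This preserves $2s$-wise independence exactly.
\item We compute the resulting gain, and H\"older's inequality shows that our estimate of it is smallest for identical marginals.
\end{enumerate}

\begin{remark}[Origin of the exponent]
Suppose that all marginals equal $p$. Up to the factor $1/e$, sampling without repetition gains about $p/2$, and changing the law of the sample size gains about $\gamma_s(np)^{-s}$. The sum is minimized at $p=b_sn^{-s/(s+1)}$, which explains \eqref{eq:Cs}.
\end{remark}

\subsection{Preliminary results leading to proof of Theorem~\ref{thm:universal}}

We write $\Ber$, $\Bin$ and $\Poi$ for Bernoulli, binomial and Poisson variables. Different occurrences within one expression are independent, and $\Poi(\mb{z})$ has independent coordinates $\Poi(z_r)$. The forward difference in coordinate $r$ is $\Delta_r$. We use multi-index notation, and $|\cdot|$ denotes the $\ell_1$ norm of a vector.

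Let $\psi$ be concave on $\Z_+$, and let $B$ be a $\Z_+$-valued random variable with mean $q\le1$. Since $\psi(a+B)\le\psi(a)+B(\psi(a+1)-\psi(a))$, we have
\begin{equation}\label{eq:order}
\E\psi(a+B)\le\E\psi(a+\Ber(q)),\qquad\forall a\in\Z_+.
\end{equation}

\begin{lemma}[Comparison with independent copies]\label{lem:compare}
Let $g$ be monotone submodular on a set $V$ of size $v$, and let $X\subseteq V$ be a random set with marginals $x_i$. Let $U_a$ be the union of $a$ independent copies of $X$. Then $\psi(a)=\E g(U_a)$ is nondecreasing and concave, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $x_i\ge p\ge0$ for all $i$. If $R$ contains each $i$ independently with probability $x_i$, then $\E g(R)\ge\E\psi(\Poi(1+p/2))$.
\item Suppose that $p-d\le x_i\le p$ for all $i$, where $0\le d\le p\le1/8$ and $vp\ge8$. Form $S_j$ by choosing a uniform $j$-subset of $V$ and keeping each of its elements $i$ independently with probability $x_i/p$. Then for $0\le j\le2vp$,
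\[
\E g(S_j)\ge\E\psi\left(\Bin\Big(j,\frac1{vp}\Big)+\Poi\Big(\frac{j(j-1)}{2v^2p}\Big)\right)-16d\,(\psi(1)-\psi(0)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

In the next lemma, $c(\mb{a})$ will be the value still missing after $a_r$ copies have been taken in each class $r=0,\ldots,K$.

\begin{lemma}[Structure of the equality case]\label{lem:rigid}
Let $K\ge1$, and let $c:\Z_+^{K+1}\to\R$ satisfy
\begin{equation}\label{eq:array}
c(\mb{0})=1,\qquad-1\le\Delta_rc\le0\quad(0\le r\le K),\qquad c+\sum_{r=0}^K\Delta_rc\le0.
\end{equation}
Put $H(\mb{z})=\E c(\Poi(\mb{z}))$.
\begin{enumerate}[label=(\roman*)]
\item For all $\mb{z}\ge\mb{0}$ we have $H(\mb{1}+\mb{z})\le e^{-1}H(\mb{z})$. In particular, $H(\mb{1})\le e^{-1}$.
\item If $H(\mb{1})=e^{-1}$, then there is a random vector $\mb{W}\ge\mb{0}$ with $\sum_{r=0}^KW_r=1$ such that, for all $\mb{a}$ and all multi-indices $\alpha$,
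\[
c(\mb{a})=\E\prod_{r=0}^K(1-W_r)^{a_r},\qquad
\E\,\Delta^\alpha c(\Poi(\mb{1}))=e^{-1}\E(-\mb{W})^\alpha.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|c(\mb{a})|\le1+|\mb{a}|$, we may differentiate termwise to get $\partial_rH(\mb{z})=\E\Delta_rc(\Poi(\mb{z}))$. Hence
\[
\frac{d}{d\tau}\Big(e^\tau H(\mb{z}+\tau\mb{1})\Big)=e^\tau\,\E\Big[\Big(c+\sum_r\Delta_rc\Big)(\Poi(\mb{z}+\tau\mb{1}))\Big]\le0,
\]
which proves (i).

If $H(\mb{1})=e^{-1}$, this derivative vanishes for $\mb{z}=\mb{0}$ and $0<\tau<1$. The Poisson law has full support, so $c+\sum_r\Delta_rc=0$ everywhere. Thus $c\ge0$ and $\sum_rc(\mb{a}+\mb{e}_r)=Kc(\mb{a})$, where $\mb{e}_r$ is the $r$th unit vector. Give each finite word over $\{0,\ldots,K\}$ with letter counts $\mb{a}$ the probability $K^{-|\mb{a}|}c(\mb{a})$. These probabilities are consistent and define an infinite exchangeable sequence.

By de Finetti's theorem \cite{HS55}, such a sequence is a mixture of i.i.d.\ sequences. Therefore $c(\mb{a})=\E\prod_r\Theta_r^{a_r}$ for a random $\mb{\Theta}\ge\mb{0}$ with $\sum_r\Theta_r=K$. Since $\E\Theta_r^j=c(j\mb{e}_r)\le1$ for all $j$, we have $\Theta_r\le1$ almost surely. Take $W_r=1-\Theta_r$. The second identity follows from $\E\,\theta^{\Poi(1)}=e^{\theta-1}$ and $\sum_rW_r=1$.
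\end{proof}

\subsection{Moment preserving laws for the sample sizes}

Let $Z$ be standard normal, and let $\He_s$ be the monic Hermite polynomial of degree $s$ for this law, so that $\E\He_s(Z)^2=s!$. Gauss--Hermite quadrature \cite{Szego} states that the zeros $\xi_1,\ldots,\xi_s$ of $\He_s$ are real and distinct, and that some random variable $\xi$ supported on them has the same moments as $Z$ up to degree $2s-1$. Comparing the two expectations of $\He_s^2$ gives
\begin{equation}\label{eq:gauss}
\E Z^{2s}-\E\xi^{2s}=s!.
\end{equation}
The next lemma moves the sample sizes towards this law in one direction $\mb{u}$. A distant atom of very small mass restores the moments of degree $2s$.

\begin{lemma}[Exact moment matching]\label{lem:moments}
Fix $K,s\ge1$. Along a sequence $k\to\infty$, let $\mu$ be the law of independent variables $J_r\sim\Bin(n_r,p_r)$, $1\le r\le K$, where $n_rp_r/k\to\beta_r\in(0,\infty)$ and $p_r\log k\to0$. Fix $0<\delta<s!$ and $\mb{u}\in\R_+^K$ with $\sum_ru_r^2/\beta_r=1$. Put
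\[
j_r^0=\lfloor n_rp_r\rfloor,\qquad j_r^\star=j_r^0+\lfloor u_rk\log k\rfloor,\qquad\zeta=\frac{\delta}{k^s(\log k)^{2s}}.
\]
There is a constant $M$ such that, for all large $k$, there is a measure $\mu_0$ with $0\le\mu_0\le M\mu$ and the following property. Adding to $\mu_0$ an atom of mass $\zeta$ at $\mb{j}^\star$ gives a probability law $\widetilde\mu$ on $\prod_r\{0,\ldots,n_r\}$, and every polynomial of total degree at most $2s$ has the same expectation under $\widetilde\mu$ and $\mu$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

Under $\mu$, the vector $(\mb{J}-\mb{j}^0)/\sqrt k$ converges in law to a centered Gaussian vector with covariance $\operatorname{diag}(\mb{\beta})$. All of its moments converge as well, because the moment generating functions do. We use this form of the central limit theorem several times.

\subsection{Proof of Theorem~\ref{thm:universal}}

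\begin{proof}
Put $k=n^{1/(s+1)}$ and $\epsilon=k^{-s}=k/n$. Suppose that the theorem fails along a sequence of instances with $n\to\infty$. Subtracting $f(\emptyset)$ preserves the failure, since the claimed factor is less than one. After scaling, we may therefore assume that $f(\emptyset)=0$ and $f^+(\mb{x})=1$. With $h=1-f$, we then have
\begin{equation}\label{eq:contra}
\E h(S)\ge e^{-1}(1-C\epsilon)\quad\text{for every $2s$-wise independent $S$ with marginals $\mb{x}$.}
\end{equation}
Fix an integer $L>\max(2C,1)$. Until the last step, all limits are taken as $n\to\infty$ with $L$ fixed, and we pass to subsequences freely.

\medskip\noindent\emph{Step 1: Classes.}
Let $K=L^2$ and $p_r=r\epsilon/L$. Partition the ground set into
\[
N_0=\{i:x_i\ge L\epsilon\},\qquad N_r=\{i:p_{r-1}\le x_i<p_r\}\quad(1\le r\le K).
\]
To each $N_r$ with $r\ge1$, add $\lceil n/L^3\rceil$ new elements that have marginal $p_r$ and are ignored by $f$. This affects neither $f^+$ nor \eqref{eq:contra}. Let $n_r$ be the resulting size of $N_r$, while $n$ continues to denote the original dimension. Along a subsequence,
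\begin{equation}\label{eq:sizes}
\frac{n_r}{n}\to\nu_r>0,\qquad\frac{n_rp_r}{k}\to\beta_r=\frac{r\nu_r}{L}\quad(1\le r\le K),\qquad\sum_{r=1}^K\nu_r\le1+\frac1L.
\end{equation}

\medskip\noindent\emph{Step 2: The limiting instance.}
Let $X$ be a random set with marginals $\mb{x}$ and $\E f(X)=1$. For $\mb{a}\in\Z_+^{K+1}$, take $a_r$ copies of $X\cap N_r$ for each $r$, with all copies independent, also across classes. Let $c_n(\mb{a})$ be the expected value of $h$ on their union. For every fixed set $S$,
\[
0\le\E f_S(X\cap N_r)\le1,\qquad\sum_{r=0}^K\E f_S(X\cap N_r)\ge\E f_S(X)\ge h(S).
\]
Hence $c_n$ satisfies \eqref{eq:array}. It is convex in each coordinate by Lemma~\ref{lem:compare}. Along a subsequence, $c_n$ converges pointwise to some $c$ satisfying \eqref{eq:array}. Let $H_n$ and $H$ be the corresponding functions in Lemma~\ref{lem:rigid}. Dominated convergence gives $H_n(\mb{1})\to H(\mb{1})$.

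We will apply Lemma~\ref{lem:compare} to one class at a time. This means that we condition on the set $T$ selected in the other classes and take $g=f(\cdot\cup T)$ on $N_r$. In each such application, $\psi(1)-\psi(0)\le\E f(X\cap N_r)$.

Let $R$ be the mutually independent set with marginals $\mb{x}$. Apply Lemma~\ref{lem:compare}(i) with $p=L\epsilon$ on $N_0$ and with $p=0$ on the other classes. Together with \eqref{eq:contra}, this gives
\begin{equation}\label{eq:indep}
e^{-1}(1-C\epsilon)\le\E h(R)\le H_n\big(\mb{1}+\tfrac12L\epsilon\,\mb{e}_0\big)\le H_n(\mb{1})\le e^{-1}.
\end{equation}
Thus $H(\mb{1})=e^{-1}$, and Lemma~\ref{lem:rigid}(ii) supplies a random vector $\mb{W}$. Put
\[
w_r=\E W_r=1-c(\mb{e}_r)=\lim_n\E f(X\cap N_r),\qquad\text{so that}\quad\sum_{r=0}^Kw_r=1.
\]
We have $\partial_rH_n(\mb{0})\to-w_r$, and the second derivatives of $H_n$ are at most one in absolute value. By Lemma~\ref{lem:rigid}(i),
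\begin{equation}\label{eq:shift}
H_n(\mb{1}+\mb{z})\le e^{-1}\Big(1-\sum_{r=0}^Kw_rz_r\Big)+o(\epsilon)\qquad\text{whenever $\mb{z}\ge\mb{0}$ and $|\mb{z}|=O(\epsilon)$.}
\end{equation}
Substituting this in \eqref{eq:indep} shows that $w_0\le2C/L<1$. Consequently the numbers
\[
b=\sum_{r=1}^K\frac{rw_r}{L},\qquad\sigma^2=\sum_{r=1}^K\frac{w_r^2}{\beta_r}
\]
are positive.

\medskip\noindent\emph{Step 3: A $2s$-wise independent set.}
Apply Lemma~\ref{lem:moments} with $u_r=w_r/\sigma$ and $\delta=(1-1/L)s!$, and draw $\mb{J}$ from $\widetilde\mu$. Given $\mb{J}$, construct $S$ independently in the different classes. In $N_r$ with $r\ge1$, choose a uniform $J_r$-subset and keep each of its elements $i$ independently with probability $x_i/p_r$. In $N_0$, select each $i$ independently with probability $x_i$.

For $|I|\le2s$ and $\alpha_r=|I\cap N_r|$,
\[
\Pr(I\subseteq S)=\prod_{i\in I}x_i\cdot\E_{\widetilde\mu}\prod_{r=1}^K\frac{\binom{J_r}{\alpha_r}}{\binom{n_r}{\alpha_r}p_r^{\alpha_r}}=\prod_{i\in I}x_i.
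\]
Indeed, the integrand is a polynomial of degree at most $2s$, and its expectation under $\mu$ is one. So \eqref{eq:contra} applies to $S$.

Call $\mb{j}$ typical if $|\mb{j}-\mb{j}^0|\le k^{3/4}$. Let $z_0=0$. For $r\ge1$, let $z_r$ be the minimum of $j_r(j_r-1)/(2n_r^2p_r)$ over typical $\mb{j}$, so that $z_r=(1+o(1))p_r/2$. With $q_r=1/(n_rp_r)$, define
\[
\Psi(\mb{j})=\E\,c_n\big(\Poi(1),\ \Bin(j_1,q_1)+\Poi(z_1),\ \ldots,\ \Bin(j_K,q_K)+\Poi(z_K)\big),\qquad\mb{j}\in\Z_+^K.
\]
For large $n$ and typical $\mb{j}$, apply Lemma~\ref{lem:compare}(i) on $N_0$ with $p=0$, and Lemma~\ref{lem:compare}(ii) on each other class with $p=p_r$ and $d=\epsilon/L$. We obtain
\[
\E[h(S)\mid\mb{J}=\mb{j}]\le\Psi(\mb{j})+\frac{16\epsilon}{L}\sum_{r=1}^K\E f(X\cap N_r)\le\Psi(\mb{j})+\frac{16\epsilon}{L}+o(\epsilon),
\]
uniformly over typical $\mb{j}$.

We have $h\le1$, $\zeta=o(\epsilon)$ and $|\Psi(\mb{j})|=O(1+|\mb{j}|/k)$. Moreover, $\mu_0\le M\mu$, and every moment of $(\mb{J}-\mb{j}^0)/\sqrt k$ is bounded under $\mu$. The integral of $1+|\Psi|$ over atypical $\mb{j}$ with respect to $\mu_0$ is therefore $o(\epsilon)$. Hence
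\begin{equation}\label{eq:toPsi}
\E h(S)\le\int\Psi\,d\mu_0+\frac{16\epsilon}{L}+o(\epsilon).
\end{equation}

\medskip\noindent\emph{Step 4: The two gains.}
Under $\mu$, the variables $\Bin(J_r,q_r)$ are independent with laws $\Bin(n_r,1/n_r)$. By \eqref{eq:order} and the convexity of $c_n$ in each coordinate, replacing each of their Bernoulli summands by $\Poi(1/n_r)$ cannot decrease the expectation of $c_n$. With \eqref{eq:shift}, this gives the first gain:
\begin{equation}\label{eq:gain1}
\int\Psi\,d\mu\le H_n(\mb{1}+\mb{z})\le e^{-1}\Big(1-\frac{b\epsilon}{2}\Big)+o(\epsilon).
\end{equation}

For the second gain we expand $\Psi$ around $\mb{j}^0$. From now on, multi-indices involve only the coordinates $1,\ldots,K$. Increasing $j_r$ by one adds a $\Ber(q_r)$ variable to the $r$th argument of $c_n$. Therefore $\Delta^\alpha\Psi(\mb{j})=\mb{q}^\alpha\,\E\Delta^\alpha c_n(\cdots)$, with the same argument as in the definition of $\Psi$. For each $\alpha\ne\mb{0}$ the differences $\Delta^\alpha c_n$ are uniformly bounded, so $\Delta^\alpha\Psi=O(k^{-|\alpha|})$ uniformly on $\Z_+^K$. At $\mb{j}^0$ the argument converges in total variation to $\Poi(\mb{1})$, and Lemma~\ref{lem:rigid}(ii) yields
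\begin{equation}\label{eq:top}
k^{2s}\Delta^\alpha\Psi(\mb{j}^0)\longrightarrow e^{-1}\mb{\beta}^{-\alpha}\,\E\mb{W}^\alpha,\qquad|\alpha|=2s.
\end{equation}

Consider the Newton polynomial
\[
P(\mb{j})=\sum_{|\alpha|\le2s}\Delta^\alpha\Psi(\mb{j}^0)\prod_{r=1}^K\binom{j_r-j_r^0}{\alpha_r}.
\]
The differences of $\Psi-P$ of order at most $2s$ vanish at $\mb{j}^0$, and those of order $2s+1$ are $O(k^{-2s-1})$ everywhere. Summing along shortest lattice paths from $\mb{j}^0$, and using downward induction on the order of the difference, gives
\[
|\Psi(\mb{j})-P(\mb{j})|=O\big((|\mb{j}-\mb{j}^0|/k)^{2s+1}\big).
\]
The integral of this error under $\mu$ or $\mu_0$ is $O(k^{-s-1/2})=o(\epsilon)$. Lemma~\ref{lem:moments} gives $\int P\,d\mu_0=\int P\,d\mu-\zeta P(\mb{j}^\star)$, so
\begin{equation}\label{eq:swap}
\int\Psi\,d\mu_0=\int\Psi\,d\mu-\zeta P(\mb{j}^\star)+o(\epsilon).
\end{equation}
The terms of $P(\mb{j}^\star)$ with $|\alpha|<2s$ are $O((\log k)^{2s-1})$. By \eqref{eq:top}, the multinomial theorem and Jensen's inequality,
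\begin{equation}\label{eq:gain2}
\frac{P(\mb{j}^\star)}{(\log k)^{2s}}\longrightarrow\frac{e^{-1}}{(2s)!}\,\E\Big(\sum_{r=1}^K\frac{u_rW_r}{\beta_r}\Big)^{2s}
\ge\frac{e^{-1}}{(2s)!}\Big(\sum_{r=1}^K\frac{u_rw_r}{\beta_r}\Big)^{2s}=\frac{e^{-1}\sigma^{2s}}{(2s)!}.
\end{equation}

\medskip\noindent\emph{Step 5: Balancing the gains.}
Combining \eqref{eq:contra}, \eqref{eq:toPsi}, \eqref{eq:gain1}, \eqref{eq:swap} and \eqref{eq:gain2}, and using $\zeta(\log k)^{2s}=\delta\epsilon$, we obtain
\[
C\ge\frac b2+\Big(1-\frac1L\Big)\gamma_s\sigma^{2s}-\frac{16e}{L}.
\]
By \eqref{eq:sizes}, $w_r^3=(w_r^2/\beta_r)\cdot(rw_r/L)\cdot\nu_r$. H\"older's inequality then gives
\[
\Big(1-\frac{2C}{L}\Big)^3\le\Big(\sum_{r=1}^Kw_r\Big)^3\le\sigma^2\,b\,\Big(1+\frac1L\Big).
\]
Thus $\sigma^2\ge\theta_L/b$, where $\theta_L=(1-2C/L)^3/(1+1/L)\le1$. By \eqref{eq:Cs},
\[
C\ge\Big(1-\frac1L\Big)\theta_L^s\,C_s-\frac{16e}{L}.
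\]
This holds for every large $L$. Letting $L\to\infty$ gives $C\ge C_s$, a contradiction.
\end{proof}

\section{Worst case asymptotic $t$-wise independent correlation gap}\label{sec:tight}

We now show that the coverage functions of \cite{R26} match Theorem~\ref{thm:universal} when the block size is chosen as the right power of $n$.

\subsection*{Block coverage functions}

Take disjoint blocks $A_1,\ldots,A_m$ of size $\ell$, write $a_r=|S\cap A_r|$, and set
\begin{equation}\label{eq:instance}
f(S)=1-h(S),\qquad h(S)=\prod_{r=1}^m\Big(1-\frac{a_r}{\ell}\Big),\qquad x_i=\frac1m\quad\text{for all }i.
\end{equation}
The value $f(S)$ is the fraction of tuples in $A_1\times\cdots\times A_m$ that contain an element of $S$. It is thus a coverage function, and so is monotone submodular. A uniformly chosen block has the required marginals and value one, whence $f^+(\mb{x})=1$.

\begin{theorem}[Sharp dimension dependence]\label{thm:main}
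Fix $t\ge2$ and let $s=\lceil t/2\rceil$.
\begin{enumerate}[label=(\roman*)]
\item If $t\ge3$, then as $n\to\infty$,
\[
\kappa_t(n)=\frac{e}{e-1}-\frac{e}{(e-1)^2}\cdot\frac{C_s+o(1)}{n^{s/(s+1)}}.
\]
\item For pairwise independence and all sufficiently large $n$,
\[
\frac{e}{e-1}-\frac{e}{(e-1)^2}\cdot\frac{1.38}{\sqrt n}\ \le\ \kappa_2(n)\ \le\ \frac{e}{e-1}-\frac{e}{(e-1)^2}\cdot\frac{1-o(1)}{\sqrt n}.
\]
\end{enumerate}
The lower bounds are attained by \eqref{eq:instance} with $m\ell\sim n$, where $\ell\sim b_sn^{1/(s+1)}$ in (i) and $\ell=3m/2$ in (ii).
\end{theorem}

For the lower bounds, we bound $h$ from below by a polynomial of degree at most $t$ in the indicators of the elements. Such a polynomial gives a feasible solution to the dual of \eqref{eq:lp}, and its expectation is the same under all $t$-wise independent distributions.

\subsection{Preliminaries leading to proof of Theorem~\ref{thm:main}}

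Every $t$-wise independent set with the marginals in \eqref{eq:instance} satisfies $\E a_r=\ell/m$ and
\begin{equation}\label{eq:factorial}
\E\big[a_r(a_r-1)\cdots(a_r-j+1)\big]\le(\ell/m)^j,\qquad1\le j\le t.
\end{equation}

\subsubsection{A quadratic dual solution}

\begin{lemma}[Pairwise independence]\label{lem:dual2}
Let $c_\star=(e-1)^2/(4(e-2))=1.02762\ldots$. For the instance \eqref{eq:instance} with $\ell=3m/2\to\infty$,
\[
f^{++}(\mb{x})\le1-\frac1e+\frac{1+o(1)}{e}\cdot\frac{5(1+c_\star)}{4}\cdot\frac{m}{\ell^2}.
\]
\end{lemma}
\begin{proof}
Define $\phi(y)=y$ for $0\le y\le1$ and $\phi(y)=2-e^{1-y}$ for $1\le y\le\infty$. This function is concave with $\phi(0)=0$, so it is subadditive. Also $\phi(y)\ge2-e^{1-y}$ for all $y\ge0$. Put $\varphi(u)=\phi(-\log(1-u))$. These two properties give
\begin{equation}\label{eq:separable}
e\prod_{r=1}^m(1-u_r)\ge2-\sum_{r=1}^m\varphi(u_r),\qquad\forall\mb{u}\in[0,1]^m.
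\end{equation}
Next we check that
\begin{equation}\label{eq:varphi}
\varphi(u)\le u+c_\star u^2,\qquad\forall u\in[0,1].
\end{equation}
For $u\ge1-1/e$, the difference of the two sides is $c_\star u^2-(e-1)u+(e-2)$, which has discriminant zero. On $(0,1-1/e]$, the ratio $(\varphi(u)-u)/u^2=\frac12+\frac u3+\cdots$ is increasing, so the bound follows from its value at the right endpoint.

The integrality of the block counts allows an improvement. Let
\[
Q(a)=\frac{a^2}{2}+\Big(c_\star-\frac12\Big)(a-1)(a-2).
\]
Uniformly over integers $0\le a\le\ell$, we have $\varphi(a/\ell)-a/\ell\le(1+o(1))Q(a)/\ell^2$. Indeed, for $a\le\sqrt\ell$ the left side is $(1+o(1))a^2/(2\ell^2)$, and $(a-1)(a-2)\ge0$. For $a>\sqrt\ell$ we have $Q(a)=(1+o(1))c_\star a^2$, and \eqref{eq:varphi} applies.

Under pairwise independence, $\E a_r=3/2$ and $\E a_r^2\le15/4$ by \eqref{eq:factorial}. Hence $\E Q(a_r)\le5(1+c_\star)/4$. Taking expectations in \eqref{eq:separable} with $u_r=a_r/\ell$ proves the lemma.
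\end{proof}

\begin{remark}[A bound for all block sizes]
Allow the blocks to have arbitrary sizes $|A_r|\ge\ell$, and put $u_r=a_r/|A_r|$ and $h=\prod_r(1-u_r)$, as in \cite{R26}. Pairwise independence gives $\E\sum_ru_r=1$ and $\E\sum_ru_r^2\le1/m+1/\ell$. Then \eqref{eq:separable} and \eqref{eq:varphi} show, for all $m$ and $\ell$, that
\[
f^{++}(\mb{x})\le1-\frac1e+\frac{c_\star}{e}\Big(\frac1m+\frac1\ell\Big).
\]
This gives the limit theorem of \cite{R26} with an explicit error term throughout its regime $m\to\infty$, $m=o(n)$.
\end{remark}

\subsubsection{A dual solution of degree $2s-1$}

\begin{lemma}[Higher order independence]\label{lem:dualt}
Fix $s\ge2$. For the instance \eqref{eq:instance}, as $m,\ell\to\infty$,
\[
f^{(2s-1)}(\mb{x})\le1-\frac1e+\frac{1+o(1)}{e}\Big(\frac1{2m}+\frac{\gamma_s}{\ell^s}\Big).
\]
\end{lemma}
\begin{proof}
Let $S$ be $(2s-1)$-wise independent. Put $J=|S|$, $\omega=1-1/\ell$ and
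\[
\Lambda_2=\frac1{2\ell^2}\sum_{r=1}^ma_r(a_r-1),\qquad\Lambda_3=\frac1{\ell^3}\sum_{r=1}^ma_r^2(a_r-1).
\]
Since $2s-1\ge3$, \eqref{eq:factorial} gives
\begin{equation}\label{eq:collisions}
\E\Lambda_2\le\frac1{2m},\qquad\E\Lambda_3\le\frac1{m^2}+\frac2{m\ell}=o\Big(\frac1m\Big).
\end{equation}

We first compare $h$ with $\omega^J$. For integers $0\le a\le\ell$, define $d(a)$ by $1-a/\ell=\omega^a(1-d(a))$. Bernoulli's inequality gives $0\le d(a)\le1$, and $d(0)=d(1)=0$. For $a\ge2$, the bound $\omega^{-a}\ge1+a/\ell+a(a+1)/(2\ell^2)$ gives
\[
d(a)\le\frac{a(a-1)}{2\ell^2}+\frac{a^2(a+1)}{2\ell^3}\le\frac{a(a-1)}{2\ell^2}+\frac{3a^2(a-1)}{2\ell^3}.
\]
As $\prod_r(1-d(a_r))\ge1-\sum_rd(a_r)$, it follows that
\begin{equation}\label{eq:hlower}
h(S)\ge\omega^J-\omega^J\Lambda_2-\tfrac32\Lambda_3.
\end{equation}

Let $P$ be the polynomial of degree at most $2s-1$ that agrees with $j\mapsto\omega^j$ in value and first derivative at the $s$ nodes $\ell+\sqrt\ell\,\xi_i$. The remainder formula for Hermite interpolation gives
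\begin{equation}\label{eq:hermite}
\omega^j-P(j)=\frac{(\log\omega)^{2s}\,\omega^{j'}}{(2s)!}\prod_{i=1}^s\big(j-\ell-\sqrt\ell\,\xi_i\big)^2\ge0,
\end{equation}
where $j'$ lies in the smallest interval containing $j$ and the nodes.

Fix $0<\eta<1$ and put $\theta=(\eta/2)^{2s}/(16\,(2s)!)$. We claim that, for large $\ell$ and every set $S$,
\begin{equation}\label{eq:certificate}
h(S)\ge P(J)-e^{\eta-1}\Lambda_2-\Big(\frac32+\frac1{16\theta}\Big)\Lambda_3.
\end{equation}
If $J\ge(1-\eta)\ell$, then $\omega^J\le e^{\eta-1}$, and the claim follows from \eqref{eq:hlower} and \eqref{eq:hermite}.

Suppose instead that $J<(1-\eta)\ell$. For large $\ell$ the nodes lie in $[(1-\eta/2)\ell,\,2\ell]$. Since $|\log\omega|\ge1/\ell$ and $\omega^{2\ell}\ge1/16$, \eqref{eq:hermite} gives $\omega^J\ge P(J)+\theta$. By the Cauchy--Schwarz inequality, $(2\Lambda_2)^2\le(J/\ell)\Lambda_3\le\Lambda_3$. Therefore
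\[
\omega^J\Lambda_2\le\frac12\sqrt{\Lambda_3}\le\theta+\frac{\Lambda_3}{16\theta},
\]
and \eqref{eq:certificate} again follows from \eqref{eq:hlower}.

By $(2s-1)$-wise independence, $\E P(J)=\E P(B)$ for $B\sim\Bin(m\ell,1/m)$. We have
\[
\E\omega^B=\Big(1-\frac1{m\ell}\Big)^{m\ell}=e^{-1}+o(1/m).
\]
At $j=B$, the product in \eqref{eq:hermite} equals $\ell^s\He_s((B-\ell)/\sqrt\ell)^2$, and $(B-\ell)/\sqrt\ell$ converges to $Z$ in law and in all moments. The factor $\omega^{j'}$ lies in $[0,1]$ and tends to $e^{-1}$ in probability. Since $\E\He_s(Z)^2=s!$, we get
\[
\E P(J)=e^{-1}-(1+o(1))\,e^{-1}\gamma_s\ell^{-s}+o(1/m).
\]
Now take expectations in \eqref{eq:certificate} and use \eqref{eq:collisions}. As $\eta$ can be arbitrarily small, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
As $y\to0$,
\begin{equation}\label{eq:invert}
\Big(1-\frac1e+\frac ye\Big)^{-1}=\frac{e}{e-1}-\frac{e}{(e-1)^2}\,y+O(y^2).
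\end{equation}
Since $\kappa_t(n)\le\kappa_{2s}(n)$, both upper bounds follow from Theorem~\ref{thm:universal} and \eqref{eq:invert}. For the lower bounds, we use \eqref{eq:instance} with $m\ell\le n$ and pad it with ignored elements.

For $t\ge3$, take $\ell=\lfloor b_sn^{1/(s+1)}\rfloor$ and $m=\lfloor n/\ell\rfloor$. Then
\[
\frac1{2m}+\frac{\gamma_s}{\ell^s}=\frac{C_s+o(1)}{n^{s/(s+1)}}.
\]
As $f^{(t)}\le f^{(2s-1)}$ and $f^+(\mb{x})=1$, Lemma~\ref{lem:dualt} and \eqref{eq:invert} complete the proof of (i).

For $t=2$, take $m=2\lfloor\sqrt{n/6}\rfloor$ and $\ell=3m/2$. Then
\[
\frac{5(1+c_\star)}{4}\cdot\frac{m}{\ell^2}=\frac{5\sqrt6\,(1+c_\star)}{18}\cdot\frac{1+o(1)}{\sqrt n},
\qquad\frac{5\sqrt6\,(1+c_\star)}{18}=1.3796\ldots<1.38.
\]
Lemma~\ref{lem:dual2} and \eqref{eq:invert} complete the proof of (ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The levels of the independence hierarchy share the limiting correlation gap $e/(e-1)$, but they approach it at different polynomial rates. By Theorem~\ref{thm:main}, the smallest dimension in which the $t$-wise independent gap comes within $\varepsilon$ of the limit is $\Theta(\varepsilon^{-1-1/\lceil t/2\rceil})$. For pairwise independence this is $\Theta(\varepsilon^{-2})$. For $s\ge2$, the levels $2s-1$ and $2s$ have the same rate and the same constant, while $\kappa_{2s}(n)<\kappa_{2s+1}(n)$ for every $s\ge1$ and all large $n$.

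For pairwise independence, all limit points of $\sqrt n\,D_2(n)$ lie in $[1,1.38)$, and it is open whether there is only one. The proof of Theorem~\ref{thm:universal} uses compactness and gives no explicit $n_0$, so it does not settle small dimensions such as $n=5$. The behavior of the gap when $t$ grows with $n$ is a further question.

\appendix
\section{Proofs of Results}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

The increment $\psi(a+1)-\psi(a)=\E g_{U_a}(X)$, with $X$ a fresh copy, is nonnegative and nonincreasing in $a$. For every fixed set $S$, submodularity gives
\begin{equation}\label{eq:basic}
\E g_S(X)\le\sum_{i\in V}x_ig_S(i).
\end{equation}

\noindent\emph{Part (i).}
Let $\lambda=1+p/2$, and let $R_\tau$ contain each $i$ independently with probability $1-e^{-\tau x_i}$. For $0\le\tau\le\lambda$, put $S(\tau)=R_\tau\cup U_{\Poi(\lambda-\tau)}$, with the two parts independent. As its time parameter increases, the first part acquires element $i$ at rate $x_i$, and the second acquires a copy of $X$ at rate one. By \eqref{eq:basic},
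\[
\frac{d}{d\tau}\E g(S(\tau))=\E\Big[\sum_ix_ig_{S(\tau)}(i)-g_{S(\tau)}(X)\Big]\ge0.
\]
Hence $\E g(R_\lambda)\ge\E\psi(\Poi(\lambda))$. Since $\lambda x_i\le x_i+x_i^2/2\le-\log(1-x_i)$, the sets can be coupled so that $R_\lambda\subseteq R$. This proves (i).

\medskip\noindent\emph{Part (ii).}
Let $T_j$ be the uniform $j$-subset from which $S_j$ is formed. Put $G(j,a)=\E g(S_j\cup U_a)$, with $U_a$ independent of $(T_j,S_j)$. For fixed $a$, let
\[
m_i(j)=\E\big[g_{S_j\cup U_a}(i)\mid i\notin T_j\big]\ge0.
\]
A uniform $(j+1)$-subset consists of a uniform element $i$ and a uniform $j$-subset of $V\setminus\{i\}$. Therefore
\[
G(j+1,a)-G(j,a)=\frac1{vp}\sum_ix_im_i(j).
\]
An element is absent from $S_j$ either because it is not in $T_j$ or because it was discarded. Hence
\[
\E g_{S_j\cup U_a}(i)=\Big(1-\frac jv\Big)m_i(j)+\frac jv\Big(1-\frac{x_i}{p}\Big)m_i(j-1).
\]
Here and below, terms with index $j-1$ are omitted when $j=0$. Using \eqref{eq:basic} and $1-x_i/p\le d/p$, we obtain
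\[
G(j,a+1)-G(j,a)\le p(v-j)\big[G(j+1,a)-G(j,a)\big]+jd\,\big[G(j,a)-G(j-1,a)\big].
\]
With $q_j=1/(p(v-j))$ and $\pi_j=jdq_j$, this becomes
\begin{equation}\label{eq:recursion}
G(j+1,a)\ge q_jG(j,a+1)+(1-q_j-\pi_j)G(j,a)+\pi_jG(j-1,a).
\end{equation}
For $j\le2vp$ we have $q_j\le2/(vp)\le1/4$ and $\pi_j\le4d\le1/2$, so all three coefficients are nonnegative.

Let $B_j=\sum_{i=0}^{j-1}\Ber(q_i)$ and $w=\psi(1)-\psi(0)$. We claim that
\begin{equation}\label{eq:induction}
G(j,a)\ge\E\psi(a+B_j)-\frac{8dw}{vp}\,j,\qquad\forall a\in\Z_+,\ 0\le j\le2vp.
\end{equation}
For $j=0$ this is an equality. Every increment of $\psi$ is at most $w$, so $\E\psi(a+B_{j-1})\ge\E\psi(a+B_j)-q_{j-1}w$. Substituting the inductive hypothesis in \eqref{eq:recursion} gives
\[
G(j+1,a)\ge\E\psi(a+B_{j+1})-\pi_jq_{j-1}w-\frac{8dw}{vp}\,j.
\]
Since $\pi_jq_{j-1}\le8d/(vp)$, this proves \eqref{eq:induction}. In particular, $\E g(S_j)\ge\E\psi(B_j)-16dw$.

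Finally, by \eqref{eq:order}, replacing each summand $\Ber(q_i)$ of $B_j$ by $\Ber(q_0)+\Poi(q_i-q_0)$ cannot increase the expectation of $\psi$. We have $q_0=1/(vp)$ and $q_i-q_0\ge i/(v^2p)$. As $\psi$ is nondecreasing, (ii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Choose $\tau\in(0,1)$ with $\tau^{2s+1}s!=\delta$. Consider the mixture that equals $\tau\xi+\sqrt{1-\tau^2}\,Z$ with probability $\tau$ and equals $Z$ otherwise, where $\xi$ and $Z$ are independent. Let $\varrho$ be its density with respect to the standard normal law. Then $\varrho$ is continuous and $\varrho\ge1-\tau$. It is bounded because $\xi$ takes finitely many values and $1-\tau^2<1$. Replacing $\xi$ by an independent standard normal variable would make the mixture standard normal, so \eqref{eq:gauss} gives
\[
\E[\varrho(Z)Z^j]=\E Z^j-\delta\,\mathbf{1}\{j=2s\},\qquad0\le j\le2s.
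\]

Let $\mb{G}$ be a centered Gaussian vector with covariance $\operatorname{diag}(\mb{\beta})$, and put $\lambda(\mb{y})=\sum_ru_ry_r/\beta_r$. Then $\lambda(\mb{G})$ is standard normal and is independent of $\mb{G}-\lambda(\mb{G})\mb{u}$. Expanding $\mb{G}^\alpha$ in powers of $\lambda(\mb{G})$ gives
\begin{equation}\label{eq:tilt}
\E\big[\varrho(\lambda(\mb{G}))\mb{G}^\alpha\big]=\E\mb{G}^\alpha-\delta\,\mb{u}^\alpha\,\mathbf{1}\{|\alpha|=2s\},\qquad|\alpha|\le2s.
\end{equation}

Write $\mb{y}(\mb{j})=(\mb{j}-\mb{j}^0)/\sqrt k$, and let $\mb{Y}=\mb{y}(\mb{J})$ with $\mb{J}\sim\mu$. Since $\mb{y}(\mb{j}^\star)=(\mb{u}+o(1))\sqrt k\log k$, we have
\[
\zeta\,\mb{y}(\mb{j}^\star)^\alpha\longrightarrow\delta\,\mb{u}^\alpha\,\mathbf{1}\{|\alpha|=2s\},\qquad|\alpha|\le2s.
\]
The vector $\mb{Y}$ converges to $\mb{G}$ in law and in all moments, and $\varrho$ is bounded and continuous. By \eqref{eq:tilt}, the discrepancies
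\[
d_\alpha=\E\mb{Y}^\alpha-\E\big[\varrho(\lambda(\mb{Y}))\mb{Y}^\alpha\big]-\zeta\,\mb{y}(\mb{j}^\star)^\alpha,\qquad|\alpha|\le2s,
\]
all tend to zero.

It remains to remove them exactly. Let $\chi(\mb{y})=\max(1-|\mb{y}|,0)$. The matrix $\big(\E[\chi(\mb{Y})\mb{Y}^{\alpha+\alpha'}]\big)_{|\alpha|,|\alpha'|\le2s}$ converges to the corresponding matrix for $\mb{G}$. The limit is positive definite, since a nonzero polynomial cannot vanish on an open set. For large $k$ there is therefore a polynomial $\pi$ of degree at most $2s$, with coefficients tending to zero, such that
\[
\E\big[\chi(\mb{Y})\pi(\mb{Y})\mb{Y}^\alpha\big]=d_\alpha,\qquad|\alpha|\le2s.
\]
Define
\[
\mu_0(\mb{j})=\Big(\varrho(\lambda(\mb{y}(\mb{j})))+\chi(\mb{y}(\mb{j}))\,\pi(\mb{y}(\mb{j}))\Big)\mu(\mb{j}).
\]
The function $\chi\pi$ tends to zero uniformly. Hence $0\le\mu_0\le M\mu$ for large $k$, with $M=1+\sup\varrho$. By construction, $\widetilde\mu$ and $\mu$ have the same moments of degree at most $2s$, including total mass. Lastly, $k\log k/n_r=O(p_r\log k)\to0$ and $p_r\to0$, so $0\le j_r^\star\le n_r$ for large $k$. \qed

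\begin{thebibliography}{99}

\bibitem{ADSY12}
S.~Agrawal, Y.~Ding, A.~Saberi and Y.~Ye.
Price of correlations in stochastic optimization.
\emph{Operations Research}, 60(1):150--162, 2012.

\bibitem{BGP12}
I.~Benjamini, O.~Gurel-Gurevich and R.~Peled.
On $k$-wise independent distributions and Boolean functions.
arXiv:1201.3261, 2012.

\bibitem{BP89}
E.~Boros and A.~Pr\'ekopa.
Closed form two-sided bounds for probabilities that at least $r$ and exactly $r$ out of $n$ events occur.
\emph{Mathematics of Operations Research}, 14(2):317--342, 1989.

\bibitem{CCPV07}
G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak.
Maximizing a submodular set function subject to a matroid constraint.
In \emph{Integer Programming and Combinatorial Optimization}, 182--196, 2007.

\bibitem{Feige98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{HS55}
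E.~Hewitt and L.~J.~Savage.
Symmetric measures on Cartesian products.
\emph{Transactions of the American Mathematical Society}, 80:470--501, 1955.

\bibitem{PYY}
R.~Peled, A.~Yadin and A.~Yehudayoff.
The maximal probability that $k$-wise independent bits are all 1.
arXiv:0801.0059.

\bibitem{R26}
A.~Ramachandra.
Dimension dependent correlation gap bounds under restricted independence.
arXiv:2609.02659, 2026.

\bibitem{RN23}
A.~Ramachandra and K.~Natarajan.
Tight probability bounds with pairwise independence.
\emph{SIAM Journal on Discrete Mathematics}, 37(2):516--555, 2023.

\bibitem{RN25}
A.~Ramachandra and K.~Natarajan.
Pairwise independent correlation gap.
\emph{Operations Research Letters}, article 107255, 2025.

\bibitem{RN26}
A.~Ramachandra and K.~Natarajan.
Counterexample to a conjecture on the pairwise independent correlation gap using AI.
arXiv:2606.19663, 2026.

\bibitem{Szego}
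G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\end{thebibliography}
\end{document}
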